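# An elementary proof of the oracle inequality for circular deconvolution with independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A square integrable density on the circle is to be estimated from $n$ i.i.d. observations blurred by an independent additive noise. The noise density is known and square integrable, and its Fourier coefficients satisfy a polynomial or exponential-type lower bound. For this model, Comte and Taupin (2003) gave an oracle inequality for a penalized projection estimator, deducing it from Talagrand's inequality. We give a short self-contained proof for any family of frequency cut-offs not exceeding $n$. The penalties are theirs, with an explicit universal constant, and the remainder $c/n$ is uniform in the unknown density. Talagrand's inequality is replaced by an induction on the observations, each step of which consists in expanding a square.

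## 1. Introduction

Let $X$ and $\varepsilon$ be independent random angles, with densities $g$ and $f_\varepsilon$. Only $f_\varepsilon$ is known, and $g$ has to be recovered from $n$ independent copies of
$$Z=X+\varepsilon \pmod{2\pi}. \tag{1}$$
This note is about the proof of the risk bound for the penalized projection estimator of $g$.

We first recall where that bound comes from. On the real line, Carroll and Hall (1988) and Fan (1991) showed how the attainable rates depend on the smoothness of $g$ and of $f_\varepsilon$. On the circle, Efromovich (1997) studied the empirical Fourier series of $g$, truncated at a frequency $m$. A good choice of $m$ depends in general on $g$. Comte and Taupin (2003) select it by penalization, in the manner of Barron, Birgé and Massart (1999). Their main result, Theorem 3.1, bounds the risk by a multiple of the smallest sum of squared bias and penalty, plus $c/n$.

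Their proof rests on the concentration inequality of Talagrand (1996) for suprema of empirical processes. The same tool underlies the later results closest to theirs. These are due to Comte, Rozenholc and Taupin (2006) on the line, and to Johannes and Schwarz (2013) and Johannes and Loizeau (2021) on the circle, with other penalties and a possibly unknown noise.

The proof below uses no concentration theorem. It starts from a feature of the circle: the estimator is a mean of random vectors *whose norm is not random*. Bounding the norm of each summand by its maximum therefore costs only a numerical factor, and a deterministic inequality of the form
$$\|Y_1+\dots+Y_n\|\le M\sqrt n+\sum_{k=1}^n\langle u_k,Y_k\rangle \tag{2}$$
is accurate enough. Here $\|Y_k\|\le M$, and $u_k$ is a vector of the unit ball that depends only on $Y_1,\dots,Y_{k-1}$. The last sum is scalar, and it can be integrated one observation at a time.

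Inequality (2) is a regret bound from online learning. We prove its one-step form with the potential behind the minimax strategy of Abernethy, Bartlett, Rakhlin and Tewari (2008). The idea of drawing tail bounds from (2) is that of Rakhlin and Sridharan (2017); see also Cutkosky (2019). Bernstein inequalities of the resulting type are well known, and Janz (2026) gives recent martingale versions. What we add is the observation that this elementary argument suffices for the whole theorem of Comte and Taupin.

The calculations also become shorter. The variance is bounded in one line, as in Birgé and Massart (1997), with no double Fourier sum. A single deviation level serves for every kind of noise, and the different regimes appear only in a deterministic comparison. We treat independent data only, and leave aside the corollary of Comte and Taupin on $\beta$-mixing sequences.

Section 2 sets up the notation and the estimators. The theorem is stated in Section 3 and proved in Section 4.

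## 2. Description of the problem

### 2.1. Functions on the circle

Integrals are taken over $\mathbb R/2\pi\mathbb Z$ with Lebesgue measure. We write $\langle u,w\rangle=\int u\bar w$ and $\|u\|^2=\langle u,u\rangle$. For $j\in\mathbb Z$, put
$$\varphi_j(z)=\frac{e^{-ijz}}{\sqrt{2\pi}},\qquad u^*(j)=\int e^{ijz}u(z)\,dz=\sqrt{2\pi}\,\langle u,\varphi_j\rangle .$$
The density $h$ of $Z$ satisfies $h^*=g^*f_\varepsilon^*$. Since $|g^*|\le1$, Parseval's identity gives
$$\|h\|\le\|f_\varepsilon\|. \tag{3}$$

### 2.2. Model and assumptions

The hypotheses are those of Theorem 3.1 of Comte and Taupin (2003).

**A1** The observations $Z_1,\dots,Z_n$ are independent copies of (1), where $X$ and $\varepsilon$ are independent.

**A2** The densities $g$ and $f_\varepsilon$ are square integrable.

**A3** There are $A_0>0$ and $\gamma,B,\delta\ge0$, with $B=0$ if and only if $\delta=0$, such that
$$|f_\varepsilon^*(j)|\ge A_0(j^2+1)^{-\gamma/2}\exp\{-B|j|^\delta\}\qquad\text{for all } j\in\mathbb Z.$$

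### 2.3. The projection spaces and the estimators

We index each model by its cut-off. Let $S_m$ be the Euclidean space of real trigonometric polynomials of degree at most $m$, and let $g_m$ be the orthogonal projection of $g$ on $S_m$. Define
$$\Phi_m(z)=\sum_{|j|\le m}\frac{\overline{\varphi_j(z)}}{f_\varepsilon^*(j)}\,\varphi_j,\qquad \hat g_m=\frac1n\sum_{k=1}^n\Phi_m(Z_k).$$
The terms $j$ and $-j$ are conjugate, so $\Phi_m(z)\in S_m$. The relation $h^*=g^*f_\varepsilon^*$ gives $\mathbb E\,\Phi_m(Z)=g_m$.

The estimator $\hat g_m$ minimizes over $S_m$ the contrast
$$\gamma_n(t)=\|t\|^2-2\langle t,\hat g_m\rangle=\|t-g\|^2-\|g\|^2-2\langle t,\hat g_m-g_m\rangle . \tag{4}$$
The value $\gamma_n(t)$ is the same for every $m$ such that $t\in S_m$, because $\hat g_m$ is the projection of $\hat g_{m'}$ on $S_m$ whenever $m\le m'$.

### 2.4. The aim of the selection

For every $z$,
$$\|\Phi_m(z)\|^2=\sigma_m^2:=\frac1{2\pi}\sum_{|j|\le m}|f_\varepsilon^*(j)|^{-2}.$$
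By independence, the stochastic error $T_m=\|\hat g_m-g_m\|$ satisfies
$$\mathbb E\,T_m^2=\frac{\sigma_m^2-\|g_m\|^2}{n}\le\frac{\sigma_m^2}{n}. \tag{5}$$
The risk of $\hat g_m$ is thus at most $\|g-g_m\|^2+\sigma_m^2/n$. To balance these two terms without knowing $g$, one takes a finite set $\mathcal M_n$ of cut-offs and puts
$$\tilde g=\hat g_{\hat m},\qquad \hat m\in\operatorname*{Argmin}_{m\in\mathcal M_n}\,[\gamma_n(\hat g_m)+\operatorname{pen}(m)]. \tag{6}$$
Ties may be broken in any measurable way.

## 3. The result

The penalties involve the constants
$$\lambda_1=\frac{2^\gamma R(B,\delta)}{\pi A_0^2},\qquad \lambda_2=\frac{B\,R^{1/2}(2B,\delta)\,\|f_\varepsilon\|}{A_0^2},$$
where $R(B,0)=1$ and $R(B,\delta)=1/(2B(\delta\wedge1))$ for $\delta>0$. Put
$$(\lambda,\tau)=\begin{cases}(\lambda_1,\ 1-\delta)&\text{if }\delta>1,\\ (\lambda_1+\lambda_2,\ 1-\delta)&\text{if }0\le\delta\le1/3,\\ (\lambda_1+\lambda_2,\ (1+\delta)/2)&\text{if }1/3<\delta\le1,\end{cases}$$
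and
$$P_m=\lambda\,(m+1)^{2\gamma+\tau}\exp\{2B(m+1)^\delta\}.$$

**Theorem 3.1.** *Assume A1–A3, and let $\mathcal M_n$ be a nonempty subset of $\{1,\dots,n\}$. Define $\tilde g$ by (6), with $\operatorname{pen}(m)=\kappa P_m/n$ and $\kappa\ge324$. Then*
$$\mathbb E\|\tilde g-g\|^2\le\min_{m\in\mathcal M_n}\big[3\|g-g_m\|^2+4\operatorname{pen}(m)\big]+\frac cn, \tag{7}$$
*where $c$ depends only on $A_0$, $B$, $\gamma$, $\delta$ and $\|f_\varepsilon\|$.*

**Remark 3.1.** This contains the three cases of Theorem 3.1 of Comte and Taupin, with their $K$ equal to $4$. Their families consist of all cut-offs, or of the dyadic ones, up to some $m_n\le n^{1/(2\gamma+1)}\le n$. Their statement leaves the universal constant $\kappa$ unspecified, and we have not tried to make it small. Lowering $A_0$ amounts to raising $\kappa$, so $c$ may be computed with the largest $A_0$ allowed in A3. It then depends only on $f_\varepsilon$, $B$, $\gamma$ and $\delta$.

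**Remark 3.2.** In the dyadic family, $m_n$ is a bound on the cut-off and not on its logarithm. This agrees with the count of $\log_2 m_n$ models in Section 2.3 of their paper. The other reading would make the statement false, as the following example shows.

Take $g$ uniform, the wrapped stable noise $f_\varepsilon^*(j)=\exp\{-|j|^{1/3}\}$, and the cut-offs $2,4,\dots,2^n$. Thus $A_0=B=1$, $\gamma=0$ and $\delta=1/3$. Let $m=2^n$. The frequencies in $[m-m^{2/3},m]$ show that $P_m=O(\sigma_m^2)$. With probability $(2\pi m)^{-n}$ all the $Z_k$ lie in $[0,1/m]$, and then $\|\hat g_m\|^2\ge\sigma_m^2/4$ because $\cos1>1/2$. On this event, for fixed $\kappa$ and large $n$,
$$\|\tilde g\|^2\ge\|\hat g_m\|^2-\operatorname{pen}(m)\ge\sigma_m^2/8\ge\exp\{2^{1+n/3}\}/(16\pi).$$
Hence the risk tends to infinity, while the right side of (7) is $O(1/n)$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

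We begin with the usual model selection step, which is also the first step of Comte and Taupin. Put
$$\Xi=\sum_{m\in\mathcal M_n}\Big(T_m^2-\frac{81P_m}{n}\Big)_+ .$$
Fix $m\in\mathcal M_n$ and let $m'=m\vee\hat m$. By (6), $\gamma_n(\tilde g)+\operatorname{pen}(\hat m)\le\gamma_n(g_m)+\operatorname{pen}(m)$. Applying (4) in $S_{m'}$ turns this into
$$\|\tilde g-g\|^2\le\|g-g_m\|^2+2\|\tilde g-g_m\|\,T_{m'}+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
Since $\kappa\ge4\cdot81$,
$$\begin{aligned}2\|\tilde g-g_m\|\,T_{m'}&\le\tfrac14\|\tilde g-g_m\|^2+4T_{m'}^2\\ &\le\tfrac12\|\tilde g-g\|^2+\tfrac12\|g-g_m\|^2+\operatorname{pen}(m)+\operatorname{pen}(\hat m)+4\Xi .\end{aligned}$$
Therefore
$$\|\tilde g-g\|^2\le3\|g-g_m\|^2+4\operatorname{pen}(m)+8\Xi . \tag{8}$$

To bound $\mathbb E\,\Xi$ we use the following lemma, proved in Section 4.2.

**Lemma 4.1.** *Let $Y_1,\dots,Y_n$ be independent centered random vectors in a Euclidean space, and let $M>0$. Suppose that $\|Y_k\|\le M$, and that $\mathbb E\langle u,Y_k\rangle^2\le v$ whenever $\|u\|\le1$. Then, for $0\le s\le1/M$,*
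$$\mathbb E\exp\{s\|Y_1+\dots+Y_n\|\}\le\exp\{sM\sqrt n+ns^2v\}.$$

We apply it to $Y_k=\Phi_m(Z_k)-g_m$, with $M=2\sigma_m$. To find $v$, put $\mu_m=\max_{|j|\le m}|f_\varepsilon^*(j)|^{-1}$. For $u$ in the unit ball of $S_m$, the real function
$$V_u(z)=\langle u,\Phi_m(z)\rangle=\sum_{|j|\le m}\frac{\langle u,\varphi_j\rangle}{f_\varepsilon^*(-j)}\,\varphi_j(z)$$
satisfies $\|V_u\|_\infty\le\sigma_m$ and $\|V_u\|\le\mu_m$. By the Cauchy–Schwarz inequality and (3),
$$\mathbb E\langle u,Y_k\rangle^2\le\int V_u^2\,h\le\|V_u\|_\infty\|V_u\|\,\|h\|\le v_m:=\sigma_m\mu_m\|f_\varepsilon\|.$$

The next lemma, proved in Section 4.3, compares these quantities with the penalty.

**Lemma 4.2.** *Assume A2 and A3, and put $x_m=B(m+1)^\delta+(\gamma+1)\ln(m+1)$. Then $\sigma_m^2\le P_m$ for all $m\ge1$. Moreover, there is an integer $m_0$, depending only on $A_0$, $B$, $\gamma$, $\delta$ and $\|f_\varepsilon\|$, such that*
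$$x_mv_m\le P_m\quad\text{and}\quad x_m^2\sigma_m^2\le mP_m\qquad\text{for all }m\ge m_0. \tag{9}$$

Let $m_0\le m\le n$. Write $x=x_m$ and $U=T_m\sqrt{n/P_m}$, and take $s=x/(2\sqrt{nP_m})$. Lemma 4.2 gives
$$sM=\frac{x\sigma_m}{\sqrt{nP_m}}\le1,\qquad sM\sqrt n=\frac{x\sigma_m}{\sqrt{P_m}}\le x,\qquad ns^2v_m=\frac{x^2v_m}{4P_m}\le\frac x4 .$$
Hence $\mathbb E\,e^{xU/2}\le e^{5x/4}$ by Lemma 4.1. Since $x\ge\ln2>4/9$, on the event $\{U\ge9\}$ we have
$$(U/9)^2\le e^{2(U-9)/9}\le e^{x(U-9)/2}.$$
It follows that $\mathbb E(U^2-81)_+\le81e^{5x/4-9x/2}\le81e^{-3x}$. As $\tau\le1$,
$$\mathbb E\Big(T_m^2-\frac{81P_m}n\Big)_+\le\frac{81P_m\,e^{-3x_m}}{n}\le\frac{81\lambda}{n(m+1)^2}.$$
For $m<m_0$, the same expectation is at most $\sigma_m^2/n\le P_m/n$, by (5). Summing over $m$ and using (8), we obtain (7) with
$$c=648\lambda+8\sum_{1\le m<m_0}P_m .\qquad\square$$

### 4.2. Proof of Lemma 4.1

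Put $\Sigma_k=Y_1+\dots+Y_k$ and
$$r_k=\big(\|\Sigma_k\|^2+(n-k)M^2\big)^{1/2},$$
so that $r_0=M\sqrt n$ and $r_n=\|\Sigma_n\|$. Let $1\le k\le n$. Then $r_{k-1}>0$, and the vector $u_k=\Sigma_{k-1}/r_{k-1}$ lies in the unit ball and depends only on $Y_1,\dots,Y_{k-1}$. Expanding $\|\Sigma_{k-1}+Y_k\|^2$ gives
$$r_k-r_{k-1}\le\frac{r_k^2-r_{k-1}^2}{2r_{k-1}}=\langle u_k,Y_k\rangle+\frac{\|Y_k\|^2-M^2}{2r_{k-1}}\le\langle u_k,Y_k\rangle .$$
Now $|s\langle u_k,Y_k\rangle|\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. Since $Y_k$ is centered and independent of $Y_1,\dots,Y_{k-1}$,
$$\mathbb E\big[e^{sr_k}\mid Y_1,\dots,Y_{k-1}\big]\le e^{sr_{k-1}}(1+s^2v).$$
By induction, $\mathbb E\,e^{sr_n}\le e^{sr_0}(1+s^2v)^n\le\exp\{sM\sqrt n+ns^2v\}$. $\square$

### 4.3. Proof of Lemma 4.2

Write $N=m+1$, $R=R(B,\delta)$ and $W=A_0^{-2}N^{2\gamma}e^{2BN^\delta}$. In every case $\lambda\ge\lambda_1$ and $\tau\ge1-\delta$, so
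$$P_m=A_0^2\lambda N^\tau W\ge\frac R\pi N^{\tau}W\ge\frac R\pi N^{1-\delta}W. \tag{10}$$
Limits below are taken as $m\to\infty$. All the upper bounds we use are explicit functions of $m$, $A_0$, $B$, $\gamma$, $\delta$ and $\|f_\varepsilon\|$, which gives the stated dependence of $m_0$.

**1) Case $\delta=0$.** By A3, $\mu_m^2\le W$, and hence $\sigma_m^2\le NW/\pi\le P_m$. Thus $v_m/P_m\le\|f_\varepsilon\|\sqrt{\pi/N}$. Since $x_m=(\gamma+1)\ln N$, both inequalities in (9) hold for large $m$.

From now on $\delta>0$, so that $x_m\sim BN^\delta$. Put
$$y=2B(\delta\wedge1)N^{\delta-1}=N^{\delta-1}/R .$$
For $0\le t\le1$ we have $t^\delta\le1-(\delta\wedge1)(1-t)$. Taking $t=|j|/N$ and using A3, we get
$$|f_\varepsilon^*(j)|^{-2}\le We^{-y(N-|j|)}\qquad\text{for }|j|\le m.$$
Summing a geometric series and using (10) yields
$$\mu_m^2\le We^{-y},\qquad \sigma_m^2\le\frac{W}{\pi(e^y-1)}\le\frac W{\pi y}=\frac R\pi N^{1-\delta}W\le P_m. \tag{11}$$
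Only (9) is left to prove.

**2) Case $\delta>1$.** By (11), $\sigma_m^2/P_m\le y/(e^y-1)$ and $\mu_m^2/P_m\le\pi ye^{-y}$. Here $y=2BN^{\delta-1}$, so both ratios tend to zero faster than any power of $N$. The same is then true of $v_m/P_m$, and (9) follows.

**3) Case $0<\delta\le1$.** Now $\lambda\ge\lambda_2$, $\tau\ge(1+\delta)/2$ and $R(2B,\delta)=R/2$. Together with (11), this gives
$$P_m\ge B\sqrt{R/2}\,\|f_\varepsilon\|\,N^{(1+\delta)/2}W,\qquad v_m\le\sqrt{R/\pi}\,\|f_\varepsilon\|\,N^{(1-\delta)/2}W .$$
The first inequality in (9) follows, since
$$\frac{x_mv_m}{P_m}\le\sqrt{\frac2\pi}\,\frac{x_m}{BN^\delta}\longrightarrow\sqrt{\frac2\pi}<1 .$$

For the second inequality, suppose first that $\delta<1$. The same lower bound on $P_m$ and (11) give
$$\frac{x_m^2\sigma_m^2}{mP_m}=O\big(N^{(\delta-1)/2}\big)\longrightarrow0 .$$
If $\delta=1$, then $y=2B$ and $\tau=1$, so $P_m\ge NW/(\pi y)$ by (10). Hence
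$$\frac{x_m^2\sigma_m^2}{mP_m}\le\frac{x_m^2}{mN}\cdot\frac y{e^y-1}\longrightarrow\frac{y^3}{4(e^y-1)}.$$
This limit is less than $1$, because $e^y-1\ge y^2/2+y^4/24\ge y^3/\sqrt{12}$. $\square$
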